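# Exact Pareto improvement for convex quadratic multiobjective optimization in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $m$ convex quadratic objectives over a polyhedron. Given a feasible point, we seek a Pareto optimal point that is no worse in any objective. We present an algorithm that computes such a point exactly, or certifies that no Pareto optimal point exists, by solving finitely many scalar linear and convex quadratic programs. Strict convexity, nondegeneracy and boundedness are not assumed. For rational data of encoding length $L$, the output is rational, $O(m\log L)$ scalar programs are solved, and the running time is polynomial in $L$, with $m$ part of the input. For a prescribed $\varepsilon\in(0,1)$, each objective receives at least a fraction $(1-\varepsilon)/m$ of the largest decrease it can obtain without increasing the others. We also prove that deterministic algorithms using the four arithmetic operations and comparisons need $\Omega(\log L)$ operations, even for two objectives on a square. Our algorithm attains this order on problems of fixed dimensions.

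**Key words:** Multiobjective optimization, convex quadratic programming, finite termination, polynomial-time algorithm, active-set method.

## 1 Introduction

Models with several variances, least-squares residuals or energies lead to multiobjective problems with quadratic criteria. We study the problem

$$\min_x F(x)\quad\text{s. t.}\quad x\in\Omega:=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where $F=(f_1,\dots,f_m)$,

$$f_j(x)=\tfrac12x^\top Q_jx+c_j^\top x,$$

and each $Q_j$ is symmetric positive semidefinite. Boxes, bounded or not, are a particular case. Given $x^0\in\Omega$, the *Pareto improvement problem* asks for a Pareto optimal point of (1) in the level set

$$\mathcal L:=\{x\in\Omega: F(x)\le F(x^0)\}.$$

Multiobjective descent methods [12, 15] pursue this goal asymptotically. Their iterates stay in $\mathcal L$, and the user chooses no weights.

For $m=1$ the problem can be solved exactly. Active-set methods terminate finitely on strictly convex box-constrained quadratics, even at dual-degenerate solutions [14, 22]. Kozlov, Tarasov and Khachiyan [17] proved that every rational convex quadratic program can be solved exactly in polynomial time. Recently, Fazzio, Prudente and Schuverdt [10] extended the active-set approach to box-constrained multiobjective problems. They obtain a Pareto critical limit point, and finite identification of a face when all critical points are dual-nondegenerate. Their work leads to the question studied here: do finite termination and exact polynomial solvability survive when there are several objectives?

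For linear objectives they do, since it suffices to minimize $\sum_jf_j$ over the polyhedron $\mathcal L$ [3, 9]. With one quadratic and one linear objective, the front can be traced by a finite parametric method [19]. For general convex quadratics, interior-point methods approximate the front [11], and weighted sums describe the Pareto set in the strictly convex case; see [2] for a recent account.

These tools do not settle the question. A weighted sum can be minimized exactly, but its minimizer need not lie in $\mathcal L$. Imposing $x\in\mathcal L$ gives a quadratically constrained program, whose solutions are in general irrational (see [5] on rationality in such programs). The min–max subproblem that defines the Newton step of [12] can have a solution whose coordinates have exponential algebraic degree (Example 6.2). To our knowledge, even the existence of a rational Pareto optimal point of polynomial size in $\mathcal L$ has not been established before.

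We answer the question affirmatively for every problem of the form (1). Define

$$\gamma_j:=\sup_{x\in\mathcal L}\,\big(f_j(x^0)-f_j(x)\big),$$

and fix $\varepsilon\in(0,1)$. After finitely many scalar linear and convex quadratic programs, our algorithm either certifies that (1) has no Pareto optimal point or returns a Pareto optimal point $x^*$ such that

$$f_j(x^0)-f_j(x^*)\ \ge\ \frac{1-\varepsilon}{m}\,\gamma_j\ \ge\ 0,\qquad\forall j\in\{1,\dots,m\}.\tag{2}$$

The parameter $\varepsilon$ affects only the shares in (2). Feasibility, dominance and Pareto optimality hold exactly.

For rational data of encoding length $L$, the point $x^*$ is rational and is found in polynomial time with $O(m\log L)$ scalar programs. The number of programs is thus doubly logarithmic in the magnitude of the data. Some dependence on the data is unavoidable. A scalar convex quadratic program of fixed dimensions takes $O(1)$ arithmetic operations and comparisons, whereas we show that Pareto improvement with two variables and two objectives takes $\Omega(\log L)$.

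Two observations drive the proof. First, the unknown scales $\gamma_j$ can be located by a contraction that takes the square root of the current multiplicative error. Second, consider Newton's method for the product of the decreases $f_j(x^0)-f_j(x)$. Its iterates need not ever be Pareto optimal. After finitely many steps, however, its multiplier estimates are weights that *exactly* support a Pareto optimal point in $\mathcal L$.

Section 2 collects the tools we use, and Section 3 states the algorithm. Finite termination is proved in Section 4 and the polynomial bound in Section 5. Section 6 contains the lower bound and examples that delimit the result. Section 7 concludes.

**Notation.** Inequalities, minima and maxima of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a positive semidefinite matrix $H$, we use the seminorm $\|h\|_H:=(h^\top Hh)^{1/2}$. Logarithms are natural unless a base is shown. A *scalar program* is a linear program, a linear feasibility problem, or the minimization of a convex quadratic over a polyhedron.

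## 2 Preliminaries

A point $x\in\Omega$ is *Pareto optimal* if no $y\in\Omega$ satisfies $F(y)\le F(x)$ and $F(y)\ne F(x)$. It is *Pareto critical* if no $y\in\Omega$ satisfies $\nabla f_j(x)^\top(y-x)<0$ for all $j$. Pareto optimal points are critical. At a critical point in the interior of $\Omega$, some convex combination of the gradients vanishes.

Besides linear programming duality, the analysis of the algorithm uses three classical results.

**Proposition 2.1.**

*(a) ([13]) A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.*

*(b) ([17]) There is a polynomial-time algorithm that, given a rational scalar program, detects infeasibility or unboundedness, and otherwise returns an exact rational solution.*

*(c) ([16], [23, Theorem 10.5]) For each matrix $W$ there is a constant $\sigma(W)$ such that every solvable system $Wh\le r$ has a solution with $\|h\|\le\sigma(W)\|\min\{r,0\}\|$. If $W$ is rational, $\sigma(W)$ can be chosen with $\log\sigma(W)$ bounded by a polynomial in the encoding length of $W$.*

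We translate the variables and drop additive constants, so that $x^0=0$ and $F(x^0)=0$. This changes the encoding length only polynomially. Set

$$\ell_j(x):=-c_j^\top x,\qquad q_j(x):=\tfrac12x^\top Q_jx,\qquad g_j:=\ell_j-q_j,\qquad Q:=\sum_{j=1}^mQ_j.$$

The concave function $g_j$ is the decrease in the $j$-th objective. We have $\gamma_j=\sup_{\mathcal L}g_j$ and

$$0\le q_j(x)\le\ell_j(x),\qquad0\le g_j(x)\le\ell_j(x),\qquad\forall x\in\mathcal L.\tag{3}$$

Since the $Q_j$ are positive semidefinite, $Qh=0$ implies $Q_jh=0$ for every $j$. In particular,

$$Qx=Qy\quad\Longrightarrow\quad q_j(x)=q_j(y)\ \text{ for all }j.\tag{4}$$

**Lemma 2.2.** *If the system*

$$Ad\le0,\qquad Qd=0,\qquad\ell_j(d)\ge0\ \ (\forall j),\qquad\sum_{j=1}^m\ell_j(d)=1\tag{5}$$

*is solvable, then (1) has no Pareto optimal point. Otherwise, there are $\mu\ge0$, $\xi\ge0$ and $v$ such that*

$$-\sum_{j=1}^m(1+\mu_j)c_j=A^\top\xi+Qv.\tag{6}$$

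*In this case, let $U:=2(b^\top\xi+v^\top Qv)$. For all $x\in\mathcal L$, $h\in\mathbb R^n$ and $j$,*

$$\sum_{i=1}^m\ell_i(x)\le U,\qquad|g_j(x+h)-g_j(x)|\le|\ell_j(h)|+\sqrt{2U}\,\|h\|_Q+\tfrac12\|h\|_Q^2.\tag{7}$$

*Proof.* If $d$ solves (5), then $x+d$ is feasible and dominates $x$, for every $x\in\Omega$. Otherwise, Farkas' lemma gives (6). For $x\in\mathcal L$, it follows from (3) and (6) that

$$\sum_i\ell_i(x)\le b^\top\xi+v^\top Qx\le b^\top\xi+v^\top Qv+\tfrac14x^\top Qx\le\tfrac12U+\tfrac12\sum_i\ell_i(x).$$

This is the first bound in (7). The second follows from

$$g_j(x+h)-g_j(x)=\ell_j(h)-x^\top Q_jh-q_j(h)$$

and the Cauchy–Schwarz inequality, because $\|x\|_{Q_j}^2=2q_j(x)\le2U$. □

## 3 The algorithm

The algorithm first removes the objectives that cannot be decreased within $\mathcal L$. This leaves an index set $J$ and a polyhedron $P\supset\mathcal L$ on which the remaining objectives can be decreased simultaneously. It then constructs a point at which every $g_j$ is within a factor of $\gamma_j$ that depends only on $m$. From there it applies Newton's method to

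$$\varphi(x):=-\sum_{j\in J}\log g_j(x),\qquad x\in P_+:=\{x\in P:g_j(x)>0\ \ \forall j\in J\}.$$

Whenever the Newton step is short, its multiplier estimates are tried as weights in a weighted sum.

---

**Algorithm 1. Exact Pareto improvement**

Let $x^0=0\in\Omega$ and $\varepsilon\in(0,1)$ be given.

**Step 1.** *Existence test*

If (5) has a solution, return it and STOP. Otherwise, solve (6) and compute $U$. Set $P\leftarrow\Omega$ and $J\leftarrow\{1,\dots,m\}$.

**Step 2.** *Removal of constant objectives*

If $J=\emptyset$, return $x^*:=x^0$ and STOP. Otherwise, compute a solution $(\bar x,\bar t)$ of

$$\max_{x,t}\ t\quad\text{s. t.}\quad x\in P,\quad t\le1,\quad\ell_j(x)\ge t\ \ (\forall j\in J),\tag{8}$$

together with optimal multipliers $\pi_j\ge0$ for the last group of constraints.

If $\bar t=0$, choose $j$ with $\pi_j>0$, set

$$P\leftarrow\{x\in P:Q_jx=0,\ \ell_j(x)=0\},\qquad J\leftarrow J\setminus\{j\},$$

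and repeat Step 2. If $\bar t>0$, define

$$p:=|J|,\qquad\hat x:=\Big(\min_{j\in J}\frac{\ell_j(\bar x)}{\ell_j(\bar x)+2q_j(\bar x)}\Big)\bar x,\qquad\hat g:=\min_{j\in J}g_j(\hat x).$$

From now on, objective indices range over $J$.

**Step 3.** *Scaling*

Define $\kappa_0:=4p$ and $\kappa_{s+1}:=\kappa_s^2$. Let $S$ be the first index with $\kappa_S\ge U/\hat g$. Set $u_j\leftarrow U$ for all $j$. For $s=S,S-1,\dots,0$, perform the following sweep twice.

*Sweep.* For each $j$ in turn, replace $u_j$ by $u_j/\kappa_s$ as long as the system

$$z\in P,\qquad\ell_i(z)\ge0\ \ (\forall i),\qquad\ell_j(z)\ge\frac{u_j}{\kappa_s},\qquad\sum_i\frac{q_i(z)}{u_i}\le p\tag{9}$$

has no solution. Then store a solution as $z^j$.

After the last sweep, set $x^1:=\kappa_0^{-15}\,p^{-1}\sum_jz^j$ and $k\leftarrow1$.

**Step 4.** *Newton direction*

Define

$$w_j:=1/g_j(x^k),\qquad H:=\sum_jw_jQ_j,\qquad a_j(d):=w_j\nabla g_j(x^k)^\top d.$$

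Compute a solution $d^k$ of

$$\max_d\ \sum_j\big(a_j(d)-\tfrac12a_j(d)^2\big)-\tfrac12\|d\|_H^2\quad\text{s. t.}\quad x^k+d\in P.\tag{10}$$

Define $\delta_k\ge0$ by $\delta_k^2:=\sum_ja_j(d^k)^2+\|d^k\|_H^2$. If $\delta_k^2>1/64$, set $t_k:=1/(4+4\delta_k^2)$ and go to Step 6. Otherwise, set $t_k:=1$.

**Step 5.** *Exact termination test*

Define

$$\lambda_j:=w_j\big(1-a_j(d^k)\big),\qquad G:=\sum_j\lambda_jg_j.\tag{11}$$

Compute a maximizer $y^k$ of $G$ over $P$, and let $V:=G(y^k)$. If the linear system

$$\begin{gathered}x\in P,\qquad Qx=Qy^k,\qquad\sum_j\lambda_j\ell_j(x-y^k)=0,\\ \lambda_j\big(\ell_j(x)-q_j(y^k)\big)\ge(1-\varepsilon)V/p\quad(\forall j)\end{gathered}\tag{12}$$

has a solution $x^*$, return it and STOP.

**Step 6.** *Iteration update*

Choose $x^{k+1}\in P_+$ such that

$$\varphi(x^{k+1})\le\varphi(x^k+t_kd^k)+\eta_k,\qquad\eta_k:=\min\{\delta_k,1/8\}^4.\tag{13}$$

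Increase $k$ by one and return to Step 4.

---

Some comments on the algorithm follow.

1. *Subproblems.* System (9) is decided by minimizing $\sum_iq_i(z)/u_i$ subject to its linear constraints. Hence every subproblem is a scalar program. No roots are extracted.

2. *Freedom in Step 6.* In exact real arithmetic one takes $x^{k+1}=x^k+t_kd^k$, and no logarithm is evaluated. The tolerance $\eta_k$ is used only in Section 5, to control the size of the numbers.

3. *Approximate weights are not enough.* Before translation, take $F(x)=-x$, $\Omega=\{x\in\mathbb R^2:x\ge0,\ x_1+x_2\le3\}$ and $x^0=(1,1)$. A weighted sum has a minimizer in $\mathcal L$ only when its weights are exactly equal. The set of suitable weights can therefore have empty interior, and the specific formula (11) matters.

4. *Origin of the ingredients.* Step 2 is a form of facial reduction [1, 6]. The function $\varphi$ and the share $1/m$ come from Nash bargaining [20]. Step 4 is a proximal Newton step for a self-concordant function, and the estimates on $\varphi$ below are of the standard kind [21, 24]. We prove them directly because the Hessian may be singular. The contraction behind Step 3 resembles the one used to compute Lewis weights [7]. The splitting in Lemma 4.4 adapts the proximity argument of [8].

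## 4 Convergence analysis

In this section the data are arbitrary real numbers, and the scalar programs are solved exactly. We examine the steps in order, assuming that the algorithm does not stop at Step 1.

**Lemma 4.1.** *Step 2 is well defined and solves (8) at most $m$ times. At its end:*

*(a) $\mathcal L=\{x\in P:g_j(x)\ge0\ \forall j\in J\}$;*

*(b) for $j\notin J$, we have $Q_jx=0$ and $g_j(x)=0$ on $P$, so $\gamma_j=0$;*

*(c) if $J=\emptyset$, then $x^0$ is Pareto optimal; otherwise, $0<\hat g\le\gamma_j\le U$ for all $j\in J$.*

*Proof.* We show by induction that $\mathcal L\subset P$. Since $0\in\mathcal L$, problem (8) is solvable and $\bar t\ge0$. If $\bar t=0$, duality gives $\sum_j\pi_j=1$ and $\sum_j\pi_j\ell_j\le0$ on $P$. By (3), any $j$ with $\pi_j>0$ satisfies $\ell_j=q_j=0$ on $\mathcal L$. Hence the added equations hold on $\mathcal L$, and the inclusion is preserved.

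These equations force $g_j=0$, which gives (a) and (b). If $J=\emptyset$, then $F$ is constant on $\mathcal L$, so $x^0$ is Pareto optimal.

Otherwise, $\hat x=\alpha\bar x$ with $\alpha\in(0,1]$ and $\alpha q_j(\bar x)\le\ell_j(\bar x)/2$. Thus $\hat x\in P$ and $g_j(\hat x)\ge\alpha\ell_j(\bar x)/2>0$ for $j\in J$. The bound $\gamma_j\le U$ follows from (3) and (7). □

From here on we suppose that $J\neq\emptyset$. The next lemma shows that the quality of $x^1$ is independent of the data.

**Lemma 4.2.** *Step 3 solves at most $14p(S+1)$ scalar programs. It produces $x^1\in P_+$ with*

$$g_j(x^1)\ge(4p)^{-17}\gamma_j,\qquad\forall j\in J.$$

*Proof.* We first claim that, throughout Step 3,

$$\ell_j\le u_j\ \text{ on }\mathcal L,\qquad\text{and hence}\qquad\gamma_j\le u_j.\tag{14}$$

This holds initially by (7). While it holds, (3) shows that each $z\in\mathcal L$ satisfies all conditions in (9), except possibly $\ell_j(z)\ge u_j/\kappa_s$. If (9) has no solution, then $\ell_j<u_j/\kappa_s$ on $\mathcal L$, so the division preserves (14). Since $\gamma_j>0$, every sweep is finite.

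We now prove the contraction property. Suppose that $u_i\le K\gamma_i$ for all $i$ at the start of a sweep, where $K\ge1$. These bounds persist during the sweep. For each $i$, choose a point of $\mathcal L$ at which $g_i\ge\gamma_i/2$. By concavity, the average $\bar y\in\mathcal L$ of these points satisfies $g_i(\bar y)\ge\gamma_i/(2p)$ for all $i$.

Let $z$ solve (9) for the index $j$, so that $q_i(z)\le pK\gamma_i$ for all $i$. Put

$$\alpha:=\frac1{2p\sqrt K},\qquad y:=\tfrac12\bar y+\tfrac12\alpha z.$$

Then $y\in P$, because $0\in P$. For every $i$,

$$g_i(y)\ge\frac{\gamma_i}{4p}+\tfrac12\big(\alpha\ell_i(z)-\alpha^2pK\gamma_i\big)\ge\tfrac12\alpha\ell_i(z)\ge0.$$

Thus $y\in\mathcal L$, and $\gamma_j\ge g_j(y)\ge\alpha u_j/(2\kappa_s)$. Since $4p\le\kappa_s$, at the end of the sweep we have

$$u_j\le\kappa_s^2\sqrt K\,\gamma_j,\qquad\forall j.\tag{15}$$

At the start of stage $S$ we may take $K=\kappa_S^{12}$. By (15), the two sweeps of stage $s$ reduce $K=\kappa_s^{12}$ first to $\kappa_s^8$ and then to $\kappa_s^6$. For $s\ge1$, the last value equals $\kappa_{s-1}^{12}$. Therefore

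$$\gamma_j\le u_j\le\kappa_s^{12}\gamma_j$$

throughout each stage $s$. In a stage, each index thus causes at most twelve divisions and two successful tests. This proves the count.

Finally, write $\kappa:=\kappa_0=4p$, and let $\bar z$ be the average of the last points $z^j$. By (9) and the bounds of stage $0$,

$$\ell_j(\bar z)\ge\frac{\gamma_j}{p\kappa}=4\kappa^{-2}\gamma_j,\qquad q_j(\bar z)\le p\kappa^{12}\gamma_j=\tfrac14\kappa^{13}\gamma_j.$$

Hence $x^1=\kappa^{-15}\bar z\in P$ satisfies $g_j(x^1)\ge(4-\frac14)\kappa^{-17}\gamma_j$. □

Let $\varphi^*:=\inf_{P_+}\varphi$. Since $P_+\subset\mathcal L$, we have $\varphi^*\ge-\sum_j\log\gamma_j$. Lemma 4.2 therefore gives

$$\varphi(x^1)-\varphi^*\le17p\log(4p).\tag{16}$$

We turn to a single Newton iteration. The objective of (10) is concave and bounded above by $p/2$, so $d^k$ exists by Proposition 2.1(a).

**Lemma 4.3.** *Let $x=x^k\in P_+$, $d=d^k$ and $\delta=\delta_k$.*

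*(a) For $t=1/(4+4\delta^2)$, we have $x+td\in P_+$ and*

$$\varphi(x)-\varphi^*\ge\varphi(x)-\varphi(x+td)\ge\frac{\delta^2}{8(1+\delta^2)}.$$

*(b) Suppose that $\delta\le1/8$, and let $x^+:=x+d$. Then $x^+\in P_+$, $\lambda>0$, and*

$$\nabla G(x^+)^\top(y-x^+)\le\delta^2\|y-x^+\|_H,\qquad\forall y\in P.\tag{17}$$

*Moreover, $y^k$ exists, and*

$$\|y^k-x^+\|_H\le3\delta^2,\qquad V\le p+\delta^4,\qquad\lambda_jg_j(x^+)\ge1-\delta^2,\qquad\varphi(x^+)-\varphi^*\le2\delta^4.\tag{18}$$

*Proof.* Write $a_j:=a_j(d)$ and $e_j:=w_jq_j(d)\ge0$. Then

$$\delta^2=\sum_j(a_j^2+2e_j),\qquad g_j(x+td)=g_j(x)(1+ta_j-t^2e_j)\quad(\forall t\in\mathbb R).$$

The optimality condition for (10) is

$$\sum_jw_j(1-a_j)\nabla g_j(x)^\top h\le d^\top Hh\qquad\text{whenever }x+d+h\in P.\tag{19}$$

Taking $h=-d$ gives $\sum_ja_j\ge\delta^2$.

(a) We have $t\le1/4$ and $t\delta\le1/8$. Hence $s_j:=ta_j-t^2e_j$ satisfies $|s_j|\le1/2$ and $s_j^2\le2t^2a_j^2+t^2e_j$. In particular, $x+td\in P_+$. Since $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$,

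$$\varphi(x+td)-\varphi(x)\le-t\sum_ja_j+2t^2\sum_j(a_j^2+e_j)\le-t\delta^2+2t^2\delta^2\le-\tfrac12t\delta^2.$$

(b) Since $|a_j|\le1/8$ and $e_j\le1/128$, we have $x^+\in P_+$ and $\lambda_j\ge7w_j/8$. The numbers

$$\beta_j:=1-\lambda_jg_j(x^+)=a_j^2+(1-a_j)e_j$$

are nonnegative, and their sum is at most $\delta^2$. This gives the third bound in (18).

Let $y\in P$ and $h:=y-x^+$. Using $\nabla g_j(x^+)=\nabla g_j(x)-Q_jd$, then (19), and then the Cauchy–Schwarz inequality, we obtain

$$\nabla G(x^+)^\top h\le d^\top Hh-\sum_j\lambda_jd^\top Q_jh=\sum_ja_jw_j\,d^\top Q_jh\le\delta\|d\|_H\|h\|_H.$$

As $\|d\|_H\le\delta$, this proves (17). Expanding the quadratic $G$ at $x^+$ now yields

$$G(y)-G(x^+)\le\delta^2\|h\|_H-\tfrac7{16}\|h\|_H^2\le\delta^4.$$

Thus $y^k$ exists and $V\le p-\sum_j\beta_j+\delta^4$. Because $G(y^k)\ge G(x^+)$, the same inequality gives $\|y^k-x^+\|_H\le16\delta^2/7$.

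Finally, let $y\in P_+$. From $\log s\le s-1$ we get

$$\sum_j\log\big(\lambda_jg_j(y)\big)\le V-p\le-\sum_j\beta_j+\delta^4.$$

On the other hand,

$$\sum_j\log\big(\lambda_jg_j(x^+)\big)=\sum_j\log(1-\beta_j)\ge-\sum_j(\beta_j+\beta_j^2)\ge-\sum_j\beta_j-\delta^4.$$

Subtracting gives $\varphi(x^+)-\varphi(y)\le2\delta^4$. □

The error in (17) is measured in the seminorm $\|\cdot\|_H$. It therefore vanishes exactly along $\ker Q$, where all objectives are linear. This is what allows exact termination without strict convexity or nondegeneracy.

Write $P=\{x:\tilde Ax\le\tilde b\}$, using the constraints accumulated in Step 2. Let $\sigma$ be the constant of Proposition 2.1(c) for the matrix obtained by stacking $\pm\tilde A$ and $\pm Q$. Define

$$M:=2U+\sigma\sqrt{U\|Q\|}\,\max_j\|c_j\|,\qquad\chi:=\frac{7pM}{\varepsilon\hat g}.\tag{20}$$

Note that $M/\hat g\ge2$ and $\chi\ge\max\{14,U/\hat g\}$. The algorithm does not need to know $\chi$.

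**Lemma 4.4.** *Suppose that Step 5 is executed at iteration $k$.*

*(a) Every solution of (12) is Pareto optimal for (1) and satisfies (2).*

*(b) If $\delta_k^2\le1/\chi$, then (12) has a solution.*

*Proof.* Since $\lambda>0$ and every $g_j$ is nonnegative on $\mathcal L\subset P$,

$$\lambda_j\gamma_j\le V,\qquad\forall j\in J.\tag{21}$$

(a) Let $x^*$ solve (12). By (4), $q_j(x^*)=q_j(y^k)$. Hence $G(x^*)=V$ and $\lambda_jg_j(x^*)\ge(1-\varepsilon)V/p$. Together with (21) and Lemma 4.1(b), this proves (2). In particular, $x^*\in\mathcal L$.

Suppose that $y\in\Omega$ and $F(y)\le F(x^*)$. Then $y\in\mathcal L\subset P$, so $G(y)\le G(x^*)$. Since $\lambda>0$, it follows that $g_j(y)=g_j(x^*)$ for $j\in J$. For $j\notin J$, both values are zero. Thus $x^*$ is Pareto optimal.

(b) Use the notation of Lemma 4.3, and let $h:=y^k-x^+$. Although $\|h\|_H$ is small, $\|h\|$ may be large. We construct another maximizer of $G$ that is close to $x^+$.

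Consider the following system in $h'$:

$$Qh'=Qh,\qquad\min\{0,\tilde Ah\}\le\tilde Ah'\le\max\{0,\tilde Ah\}.$$

It is solved by $h'=h$, and the origin can violate only its equations. By Proposition 2.1(c), it has a solution with $\|h'\|\le\sigma\|Qh\|$.

Both $\tilde Ah'$ and $\tilde A(h-h')$ are at most $\max\{0,\tilde Ah\}$. Since $x^+$ and $x^++h$ belong to $P$, so do

$$x':=x^++h'\qquad\text{and}\qquad x^++h-h'.$$

We apply (17) to the second point. As $\|h-h'\|_H=0$, we obtain

$$\nabla G(x^+)^\top h\le\nabla G(x^+)^\top h'.$$

Also, $q_j(h')=q_j(h)$ for all $j$, by (4). Expanding $G$ at $x^+$ shows that $G(x')\ge G(y^k)$, so $G(x')=V$. Since $Qx'=Qy^k$, the point $x'$ satisfies the first line of (12).

It remains to check the second line. We have $w_j\ge1/U$ for $j\in J$, and $Q_jh=0$ for $j\notin J$. Therefore, by (18),

$$\|h'\|_Q=\|h\|_Q\le\sqrt U\,\|h\|_H\le3\delta^2\sqrt U,\qquad\|h'\|\le3\delta^2\sigma\sqrt{U\|Q\|}.$$

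Inequality (7) gives $|g_j(x')-g_j(x^+)|\le3M\delta^2$. By (18) and (21), $\lambda_j\le2p/\hat g$. Using (18) once more,

$$\lambda_jg_j(x')-(1-\varepsilon)\frac Vp\ \ge\ \Big(1-\delta^2-\frac{6pM}{\hat g}\delta^2\Big)-(1-\varepsilon+\delta^2)\ \ge\ \varepsilon(1-\chi\delta^2)\ \ge\ 0.$$

Since $q_j(x')=q_j(y^k)$, the point $x'$ solves (12). □

We can now prove finite termination.

**Theorem 4.5.** *Consider any problem (1) with real data, any $x^0\in\Omega$ and any $\varepsilon\in(0,1)$. Algorithm 1 is well defined and terminates. It either certifies that (1) has no Pareto optimal point, or returns a Pareto optimal point satisfying (2). It solves $O(m)$ scalar programs if it stops at Step 1 or Step 2, and*

$$O\big(m\log(2m)+m\log\log\chi\big)$$

*otherwise. The implied constants are absolute.*

*Proof.* Correctness follows from Lemmas 2.2, 4.1 and 4.4(a). By Lemma 4.3, Steps 4–6 can always be carried out. Steps 1 and 2 use $O(m)$ programs. Since $\kappa_s\ge2^{2^{s+1}}$, we have $S\le\log_2\log_2\chi$, so Step 3 uses $O(m\log\log\chi)$ programs.

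If $\delta_k>1/8$, then Lemma 4.3(a) and (13) give

$$\varphi(x^k)-\varphi(x^{k+1})\ge\frac1{520}-\frac1{4096}\ge\frac1{600}.$$

By (16), an iteration with $\delta_k\le1/8$ is reached after $O(m\log(2m))$ iterations.

Suppose that $\delta_k\le1/8$ and the algorithm does not stop. By (13) and (18),

$$\varphi(x^{k+1})-\varphi^*\le3\delta_k^4<\frac1{520}.$$

Lemma 4.3(a), applied at $x^{k+1}$, shows first that $\delta_{k+1}\le1/8$, and then that $\delta_{k+1}^2\le\frac{65}8\cdot3\delta_k^4\le25\delta_k^4$. Hence

$$5\delta_{k+1}\le(5\delta_k)^2,\qquad5\delta_k\le5/8.$$

After $O(\log\log\chi)$ further iterations we have $\delta_k^2\le1/\chi$, and the algorithm stops by Lemma 4.4(b). Each iteration solves at most three programs. □

In the box-constrained setting of [10], the last three steps can be used on their own.

**Corollary 4.6.** *Let $\Omega$ be a box, let $Q$ be positive definite, and let $x^1\in\Omega$ satisfy $F(x^1)<F(x^0)$. Run Steps 4–6 from $x^1$, with $P=\Omega$, $J=\{1,\dots,m\}$ and $p=m$. After finitely many iterations, they return a Pareto optimal point satisfying (2). The only subproblems are at most two strictly convex box-constrained quadratic programs per iteration.*

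*Proof.* System (5) has no solution, so a bound $U$ exists. The conclusions of Lemma 4.1 hold with $\hat x=x^1$. The proof of Theorem 4.5 uses Step 3 only to bound the finite number $\varphi(x^1)-\varphi^*$, so termination follows as before. Finally, $H$ and $\sum_j\lambda_jQ_j$ are positive definite, and (12) reduces to testing $x=y^k$. □

Thus any finite scalar active-set solver [14, 22] yields a finite multiobjective method for these problems, whether or not their Pareto critical points are dual-degenerate.

## 5 Rational data and polynomial running time

Suppose that $A$, $b$, the $Q_j$, the $c_j$, $x^0$ and $\varepsilon$ are rational, and let $L$ be their total binary encoding length. The following is the main result of the paper.

**Theorem 5.1.** *For rational data, Algorithm 1 can be implemented in deterministic time polynomial in $L$, with $O(m\log L)$ scalar programs. It either certifies that (1) has no Pareto optimal point, or returns a rational Pareto optimal point satisfying (2).*

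*Proof.* We solve all subproblems by Proposition 2.1(b). Below, $\operatorname{poly}(L)$ denotes a polynomial bound that is independent of the instance and of $k$.

The polyhedron $P$ is always described by input data. Hence Steps 1 and 2 take polynomial time, and $U$ and $\hat g$ have encoding length $\operatorname{poly}(L)$. Proposition 2.1(c) and (20) give $\chi\le2^{\operatorname{poly}(L)}$. Since $m\le L$, the count in Theorem 4.5 is $O(m\log L)$.

In Step 3, $\kappa_S\le\max\{4p,(U/\hat g)^2\}$. Each $u_j$ is $U$ divided by a power of $4p$, and $u_j\ge\hat g$. All subproblems of this step, and the point $x^1$, therefore have encoding length $\operatorname{poly}(L)$.

Steps 4 and 5 take time polynomial in $L$ and in the encoding length of $x^k$. It remains to implement Step 6 so that this length stays bounded by $\operatorname{poly}(L)$.

Let $\tilde x:=x^k+t_kd^k$. As the algorithm has not stopped, $\delta_k^2>\min\{1/64,1/\chi\}$. Thus $\eta_k\ge2^{-\operatorname{poly}(L)}$.

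We also have $\varphi(\tilde x)\le\varphi(x^1)+1$. Indeed, the iterations with $\delta_k>1/8$ come first and decrease $\varphi$, while (18) applies to the others. Consequently,

$$\sum_j\log\frac{\gamma_j}{g_j(\tilde x)}\le17p\log(4p)+1.$$

Each term is nonnegative, so

$$g_j(\tilde x)\ge\tfrac13(4p)^{-17p}\hat g\ge2^{-\operatorname{poly}(L)}.\tag{22}$$

Let $\zeta$ be a negative power of two. Consider the $n+p$ linear forms $(Qx)_i$ and $\ell_j(x)$. For each form, take an interval $[r\zeta,(r+1)\zeta]$, with $r\in\mathbb Z$, that contains its value at $\tilde x$. Compute $x^{k+1}$ as a point of $P$ at which every form lies in its interval. This linear system is solvable, because $\tilde x$ satisfies it.

The difference $h:=x^{k+1}-\tilde x$ satisfies

$$|\ell_j(h)|\le\zeta,\qquad\|h\|_Q^2=(Qh)^\top Q^\dagger(Qh)\le n\zeta^2\|Q^\dagger\|.$$

Here $Q^\dagger$ is the pseudoinverse, and $\|Q^\dagger\|\le2^{\operatorname{poly}(L)}$. By (7) and (22), one choice $\zeta=2^{-\operatorname{poly}(L)}$, valid for all $k$, ensures that

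$$g_j(x^{k+1})\ge e^{-\eta_k/p}g_j(\tilde x),\qquad\forall j.$$

Hence $x^{k+1}\in P_+$ and (13) holds.

Finally, $\tilde x\in\mathcal L$ gives $0\le\ell_j(\tilde x)\le U$ and $\|Q\tilde x\|\le\sqrt{2U\|Q\|}$. The system defining $x^{k+1}$ thus has encoding length $\operatorname{poly}(L)$, and so does its computed solution. This adds one scalar program per iteration. □

Since $\Omega$ is a general polyhedron and the Hessians may be singular, the theorem also covers many nonsmooth objectives. Examples are sums of convex quadratics, maxima of affine functions, Huber losses and squared distances to polyhedra.

**Corollary 5.2.** *Suppose that each objective is finite on $\Omega$ and is given in the form*

$$f_j(x)=\inf_z\{\tilde f_j(x,z):(x,z)\in\Omega_j\},$$

*where $\tilde f_j$ is a rational convex quadratic and $\Omega_j$ is a rational polyhedron. Then the conclusions of Theorem 5.1 hold, with $L$ including these data.*

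*Proof.* The infima are attained, by Proposition 2.1(a). Compute minimizers $z_j^0$ for $x=x^0$. Apply Theorem 5.1 to the objectives $\tilde f_j(x,z_j)$ on

$$\{(x,z_1,\dots,z_m):x\in\Omega,\ (x,z_j)\in\Omega_j\ \forall j\},$$

starting from $(x^0,z_1^0,\dots,z_m^0)$. Every value $F(x)$ is attained in this lifted problem, and every lifted value above $x$ is at least $F(x)$. Hence the two problems have the same Pareto optimal values and the same numbers $\gamma_j$. Moreover, a lifted Pareto optimal point projects to a Pareto optimal point with the same value. □

## 6 A lower bound and the role of the assumptions

An *arithmetic algorithm* is a deterministic algorithm that acts on its input numbers, and on arbitrary real constants, by $+,-,\times,\div$ and sign tests. Each of these counts as one operation.

A scalar program with a bounded number of variables and constraints takes $O(1)$ operations. One enumerates the active sets and applies Fourier–Motzkin elimination to the optimality conditions. Consequently, when $n$, $m$ and the number of constraints are fixed, Algorithm 1 without rounding uses $O(\log L)$ operations on rational data.

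We show that this order is optimal, even if only a Pareto critical point is required. The reason is that such a point can encode an approximate cube root. Lower bounds for approximating roots are classical (see [18]), and we include the short argument needed here.

**Theorem 6.1.** *Let $\Omega=[-2,2]^2$, $x^0=0$ and*

$$f_1(x)=\tau x_2^2-x_1,\qquad f_2(x)=x_1^2-x_2.$$

*Suppose that an arithmetic algorithm returns a Pareto critical point in $\mathcal L$ for every $\tau\in\{1,2,4,\dots,2^N\}$. Then it performs at least $\log_{12}(N/49)$ operations on one of these inputs.*

*Proof.* The level set is given by $x_1\ge\tau x_2^2$ and $x_2\ge x_1^2$. It lies in $[0,1]^2$, hence in the interior of $\Omega$. At a critical point in $\mathcal L$ the two gradients are dependent, so $4\tau x_1x_2=1$. Substituting into the two inequalities gives

$$\tfrac1{16}\le\tau x_1^3\le\tfrac14.\tag{23}$$

Suppose that at most $T$ operations are used on each input. There are at most $3^T$ computation paths. On each path, the output $x_1$ is a rational function $R(\tau)$ whose numerator and denominator have degree at most $D:=2^T$. We bound the number of integers $i$ for which $\tau=2^i$ and $x_1=R(\tau)$ satisfy (23).

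We may assume that $R\ne0$. Write $R(\tau)=c\prod_s(\tau-z_s)^{\pm1}$, with at most $2D$ complex factors. Discard the integers $i$ such that $|z_s|/2<2^i<2|z_s|$ for some $s$. There are at most $4D$ of them.

For the remaining integers, $\log_2|2^i-z_s|$ is within $1$ of $\max\{i,\log_2|z_s|\}$, where $\log_20:=-\infty$. Hence $\log_2(2^i|R(2^i)|^3)$ is within $6D$ of

$$\psi(i):=i+3\log_2|c|+3\sum_s\pm\max\{i,\log_2|z_s|\}.$$

The function $\psi$ has at most $2D+1$ affine pieces. Each slope is an integer congruent to $1$ modulo $3$, so its absolute value is at least $1$. Condition (23) confines $\psi(i)$ to an interval of length $12D+2$. Each piece therefore contains at most $12D+3$ admissible integers.

One path thus serves at most

$$4D+(2D+1)(12D+3)\le49D^2$$

inputs. It follows that $N+1\le49\cdot12^T$. □

These instances have encoding length $O(N)$. In particular, no arithmetic algorithm solves the Pareto improvement problem in a number of operations bounded in terms of the dimensions alone. In this model, the problem has no strongly polynomial algorithm.

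The first example below shows why the usual min–max scalarization does not give Theorem 5.1. The others concern its hypotheses and its constant. They are stated without translating $x^0$.

**Example 6.2** (*The min–max solution has exponential degree*). Let $N_1,\dots,N_r$ be the first $r$ primes congruent to $1$ modulo $4$. Choose $v_i\in\mathbb Z^2$ with positive entries and $\|v_i\|^2=N_i$. For $x=(z_1,\dots,z_r)\in[-2,2]^{2r}$, let

$$f_i(x)=\|z_i\|^2\quad(i\le r),\qquad f_{r+1}(x)=-\sum_iv_i^\top z_i,$$

and let $x^0$ have all blocks equal to $(1,0)$. Put $\Sigma:=\sum_i\sqrt{N_i}$.

Over $\|z_i\|\le\varrho$, the minimum of $f_{r+1}$ is $-\varrho\Sigma$. Hence the unique minimizer of $\max_j(f_j(x)-f_j(x^0))$ is $z_i=\varrho v_i/\sqrt{N_i}$, where $\varrho\in(0,1)$ solves

$$\varrho^2-1=-\varrho\Sigma-f_{r+1}(x^0).$$

Thus $\Sigma\in\mathbb Q(\varrho)$. Since $\Sigma$ has degree $2^r$ over $\mathbb Q$ by [4], every coordinate of the minimizer has degree at least $2^{r-1}$.

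**Example 6.3** (*A reference point cannot be replaced by reference values*). Consider the convex inequalities

$$x_1^2-x_2\le0,\qquad x_2^2-2x_1\le0,\qquad(x_1-x_2)^2-2x_1-x_2+4\le0.$$

Let $\alpha:=2^{1/3}$. All three are tight at $(\alpha,\alpha^2)$. Their combination with the positive weights $2\alpha-1$, $\alpha^2-1$ and $1$ is strictly convex and has zero gradient there. So this irrational point is the only solution. An attainable rational vector of upper bounds on $F$ therefore need not be attained by any rational point.

**Example 6.4** (*Convexity is needed*). On $[-2,2]^2$, let $f_1(x)=\|x\|^2$, $f_2(x)=-x_1^2-(x_1+x_2)^2$ and $x^0=(1,1)$. The level set lies in the interior of the box and excludes the origin. Its Pareto critical points are therefore eigenvectors of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The eigenvalues $(3\pm\sqrt5)/2$ are irrational, so none of these points is rational.

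**Example 6.5** (*The share $1/m$ is optimal*). Let $F(x)=-x$ on $\{x\in\mathbb R^m:x\ge0,\ \sum_jx_j\le1\}$, with $x^0=0$. Every $\gamma_j$ equals $1$, but at each feasible point some objective decreases by at most $1/m$.

## 7 Final remarks

We have shown that finite termination and exact polynomial-time solvability extend from convex quadratic programming to Pareto improvement with any number of convex quadratic objectives. The reduction uses $O(m\log L)$ scalar programs, and its $O(\log L)$ arithmetic cost in fixed dimensions is optimal.

For problems of the form (1), this gives an exact version of the refinement stage suggested in [10]. Suppose that Pareto optimal points exist. Then any finite set of rational feasible points, produced by a descent method or by a heuristic, can be replaced in polynomial time by Pareto optimal points without worsening any objective value.

The constants in Algorithm 1 were chosen to keep the proofs short, and we have not tested the method numerically. We do not know whether the factor $m$ multiplying $\log L$ can be removed without enlarging the subproblems. Nor do we know whether allowing root extraction, which Theorem 6.1 excludes, permits a reduction to scalar programs whose length depends only on the dimensions.
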